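# Constant, Polylogarithmic or Linear: How the Game Signature Determines the Time to Learn a Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori, Savani, Spooner and Ganesh (2022) proposed tuning a learning rule to the *signature* of a game, meaning the weights of its zero-sum, cooperative and other components, and tested the idea on random games. We determine what the best possible rule achieves on large Gaussian $n\times n$ mixtures of a zero-sum and a cooperative game. There the signature reduces to the correlation $\rho$ between the two payoffs. In each round the players choose mixed strategies and observe their payoff vectors. The number of rounds needed to find an exact Nash equilibrium is $\rho^{-2}+O(1)$ if $\rho>0$, polylogarithmic in $n$ if $\rho=0$, and $\Theta(n)$ if $\rho<0$. In particular, a game with independent Gaussian payoffs can be solved exactly by reading only $n\,\mathrm{polylog}(n)$ payoffs. For $\rho<0$, every equilibrium uses a constant fraction of the actions. The linear lower bound persists for approximate equilibria, even if the rule is given an arbitrary description of the game of $o(n)$ bits.

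## 1. Introduction

Learning dynamics are usually analysed one class of games at a time. Cheung and Piliouras (2020) showed that Multiplicative Weights Update (MWU) and its optimistic variant behave in opposite ways on zero-sum and cooperative games. Vadori et al. (2022) took this as a reason to adapt the update to the game. They split a game into components, call the vector of their norms the *game signature*, and train a policy that reads the signature and sets the learning rates. They test it on random mixtures of components, since worst-case hardness (Chen, Deng and Teng, 2009) says little about typical games. The mixture they single out as challenging combines the zero-sum and cooperative cyclic components. Their evidence is experimental, and it leaves a basic question open: ***how long does it take to learn an equilibrium of a typical game with a given signature?***

Work on random games has mostly studied existence, counting or particular dynamics. Rinott and Scarsini (2000) showed that the sign of the payoff correlation governs the existence of pure equilibria. Berg and Weigt (1999) counted mixed equilibria, and Galla and Farmer (2013) located chaotic regimes of one learning rule, both by methods of statistical physics. For independent payoffs, Bárány, Vempala and Vetta (2007) find an equilibrium with small support in polynomial time, reading the whole game. Random zero-sum games, in contrast, have supports of linear size (Jonasson, 2004; Zhou, 2026).

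Query bounds mostly concern the worst case. An exact equilibrium can require $n^2$ payoff queries (Fearnley et al., 2015), and an approximate one $n^{2-o(1)}$ (Göös and Rubinstein, 2018). Payoff-vector queries have been studied for zero-sum games by Hadiji et al. (2023), Kornowski and Shamir (2024), and Wu and Fang (2026).

**Contributions.** **(1)** When the cooperative weight is the larger one, we determine the optimal number of rounds up to an additive constant. It does not grow with the number of actions. **(2)** When the weights are equal, which is the Gaussian model of Bárány, Vempala and Vetta, polylogarithmically many rounds suffice and logarithmically many are necessary. To our knowledge, no earlier algorithm solves this model exactly from $n^{1+o(1)}$ payoffs. **(3)** When the zero-sum weight is the larger one, by however little, every equilibrium has linear support and linearly many rounds are necessary. No choice of learning rates based on a short description of the game avoids this.

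## 2. The Learning Time of a Random Game

**Setting and notations.** Let $Z,C$ be independent $n\times n$ matrices of independent standard Gaussians, and let
$$(A,B)=w_Z\,(Z,-Z)+w_C\,(C,C),\qquad w_Z,w_C>0,\quad w_Z^2+w_C^2=1 .$$
The pairs $(A_{ij},B_{ij})$ have unit variances and correlation $\rho=w_C^2-w_Z^2\in(-1,1)$.

As $n\to\infty$, the signature concentrates on the zero-sum-cyclic and cooperative-cyclic components, in the ratio $w_Z:w_C$. The transitive components, made of row and column means, have relative norm $O(n^{-1/2})$. We keep them, since removing them would make the uniform profile an equilibrium known in advance.

For $x,y$ in the simplex $\Delta_n$, the best response gap is
$$\delta(x,y)=\max_i[Ay]_i-x^TAy+\max_j[B^Tx]_j-x^TBy .$$
It vanishes exactly at a Nash equilibrium (NE). We write $|\cdot|$ for the Euclidean norm and $t=\sqrt{2\log n}$. The parameter $\rho$ is fixed, and "whp" means with probability tending to one as $n\to\infty$.

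**Definition 2.1 (learning rule).** In each round a learning rule chooses $(x,y)\in\Delta_n^2$ and observes $Ay$ and $B^Tx$. After its last round it outputs a pair of strategies. It may know $\rho$, randomize, pool both players' observations and use unlimited computation.

This covers MWU, optimistic and extragradient methods, fictitious play and double oracle methods.

**Definition 2.2 (learning time).** $T_n(\rho)$ is the least number of rounds with which some rule outputs a NE with probability at least $1/2$.

**Theorem 2.3 (learning time as a function of the signature).** *For all sufficiently large $n$,*
$$\begin{array}{ll}
\rho^{-2}-1\le T_n(\rho)\le\rho^{-2}+5 &\text{if }\rho>0,\\[2pt]
c\log n\le T_n(\rho)\le(\log n)^{C}&\text{if }\rho=0,\\[2pt]
c_\rho\, n\le T_n(\rho)\le n&\text{if }\rho<0,
\end{array}$$
*where $c,C,c_\rho$ are positive constants. The upper bounds are achieved whp. Below the lower bounds, every rule fails whp.*

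The upper bound $n$ comes from reading the whole game. The other five bounds are stated in Section 3 and proved in Appendix B.

**Key insights.** **(1)** Fix a row and let $y$ be uniform on the $k$ best replies to it. The row earns about $\rho t$ against $y$, while the best other row earns about $t/\sqrt k$. For $k>\rho^{-2}$ the initial row is thus a best response, and a few rows of small weight complete the equilibrium. **(2)** At $\rho=0$, a polylogarithmic $k$ leaves enough freedom in $y$ to make the initial row a best response. A given completion now succeeds with probability only $e^{-O(k)}$. However, $k^{O(1)}$ rows contain exponentially many nearly disjoint candidates. **(3)** For $\rho<0$, all equilibria are spread out. In $o(n)$ rounds, a player who uses $pn$ actions can bring only about $\rho^2pn$ opposing actions to indifference. An equilibrium needs more than this for at least one player.

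## 3. Reaching Nash Equilibria across the Range of Signatures

### 3.1 Cooperative and balanced signatures

**Proposition 3.1 (constant learning time).** *If $\rho>0$, some rule outputs a NE whp after $\lfloor\rho^{-2}\rfloor+5$ rounds. It reads $\lfloor\rho^{-2}\rfloor+2$ columns of $A$ and as many rows of $B$, and uses $O_\rho(n)$ arithmetic operations.*

The rule selects rows and columns one at a time, as in the submatrix search of Gamarnik and Li (2018). It chooses them so that they approximate a prescribed small game with a mixed equilibrium.

**Theorem 3.2 (independent payoffs).** *If $\rho=0$, some rule outputs a NE whp after reading $(\log n)^{O(1)}$ columns of $A$ and rows of $B$.*

The lower bounds allow arbitrary mixed queries.

**Proposition 3.3 (lower bounds for $\rho\ge0$).** *If $\rho>0$, every rule with fewer than $\rho^{-2}-1$ rounds fails whp to output a NE. If $\rho=0$, so does every rule with at most $c\log n$ rounds.*

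### 3.2 Competitive signatures

**Theorem 3.4 (all equilibria are spread out).** *For each $\rho<0$ there is $L$ such that whp every pair with $\delta(x,y)\le n^{-1/2}$ satisfies $|x|,|y|\le L/\sqrt n$. In particular, in every NE both supports have at least $n/L^2$ elements.*

The next corollary also covers the Hessian-vector products used by the consensus update of Vadori et al.

**Corollary 3.5 (exact equilibria).** *If $\rho<0$, an algorithm making $o(n)$ products of vectors with $A,B,A^T,B^T$ fails whp to output a NE.*

*Proof.* Give the algorithm $B-\rho A$, which is independent of $A$, so that all products are with $A$ or $A^T$. Let $T$ be their number, including a final product $Ay$ at the output. Orthonormalize the vectors multiplied by $A$ into $e_1,e_2,\dots$. Given the past, $Ae_k$ is Gaussian with a covariance of corank at most $T$.

Suppose the rows in $S$ tie at $y$, and let $k$ be the last index with $y\cdot e_k\ne0$. Then $[Ae_k]_S$ lies in the span of $\mathbf 1$ and the earlier $[Ae_l]_S$, which has dimension at most $T$. For $|S|>2T$ this has probability zero. Now apply Theorem 3.4. ∎

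Iterative methods aim at a small gap rather than at exactness. Against a spread-out strategy, payoffs vary on the scale $n^{-1/2}$. Learning rules cannot make the gap small on that scale, however the game is summarized for them.

**Theorem 3.6 (no short signature helps).** *For each $\rho<0$ there is $c>0$ with the following property. Let a learning rule use at most $cn$ rounds and receive $\lfloor cn\rfloor$ bits that depend arbitrarily on $(A,B)$. Then whp its output satisfies $\delta(x,y)\ge c/\sqrt n$.*

For example, let a policy that sees the entire game choose $b$-bit learning rates for MWU or for an optimistic or extragradient method. It still needs $\Omega(n/b)$ iterations to get below this gap.

## 4. Conclusion and Future Research

On Gaussian mixtures of zero-sum and cooperative games, the signature determines whether learning takes constant, polylogarithmic or linear time. The statements are asymptotic. Our fast rules coordinate the two players, and the rule for $\rho=0$ searches its small subgame exhaustively. Three questions remain. **(1)** Is $T_n(0)=\Theta(\log n)$? **(2)** What happens when the transitive components have constant weight, or the symmetric and antisymmetric components have unequal weights? **(3)** For $\rho<0$, can an exact equilibrium be computed in polynomial time from the whole game? Theorem 3.4 shows that enumerating small supports cannot do it.

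## Appendix A. Background

We use Gaussian tail and concentration bounds freely, together with the following standard facts.

**(F1) Operator norms.** A $p\times q$ matrix of independent centered Gaussians with variances at most one has norm at most $\sqrt p+\sqrt q+u$ with probability at least $1-e^{-u^2/2}$.

**(F2) Gaussian samples.** Fix $d$ and $z\in\mathbb R^d$ with $|z|<1$. Among $n$ independent standard Gaussian points of $\mathbb R^d$, whp all have norm at most $(1+o(1))t$, and $n^{\Omega(1)}$ lie within distance one of $tz$.

**(F3) Gordon's comparison** (in the form of Thrampoulidis et al., 2015). Let $A,g,h$ be standard Gaussian, let $y,u$ range over compact sets, and let $\psi$ be continuous. Then
$$P\big(\min_y\max_u\,u^TAy+\psi(y)<c\big)\le2P\big(\min_y\max_u\,|y|\,g\cdot u+|u|\,h\cdot y+\psi(y)\le c\big).$$

**(F4) Low-rank nets** (Candès and Plan, 2011). The $p\times q$ matrices of rank at most $r$ and Frobenius norm one have an $\epsilon$-net of size $(9/\epsilon)^{(p+q+1)r}$.

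**(F5) Vapnik–Chervonenkis.** A class of sets of VC dimension at most $d\le n$ cuts out at most $(en/d)^d$ subsets of $n$ points. For independent random points, the number in every set of the class is within $\beta n$ of its mean, except with probability $8(en/d)^de^{-\beta^2n/32}$. The symmetrization proof does not need identical distributions.

**(F6) Kac–Rice** (Azaïs and Wschebor, 2009). Let $F$ be a Gaussian random affine map of $\mathbb R^d$ whose values on a box $\Omega$ have densities. Its expected number of zeros in $\Omega$ is $\int_\Omega E[\,|\det F'|\mid F(z)=0]\,p_{F(z)}(0)\,dz$.

**(F7) Gebelein's inequality.** Functions of two jointly Gaussian variables with correlation $r\ge0$ have correlation at most $r$.

## Appendix B. Proofs

Notation introduced in a proof is local to it, except for that of Lemma B.1.

### B.1 Proof of Proposition 3.1

**Step 1: a template game.** Let $k=\lfloor\rho^{-2}\rfloor+1$, so that $1<1/\rho<\sqrt k$. For small $\epsilon>0$ put
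$$\eta=\rho\epsilon,\quad X=\sqrt{1+(k-1)\epsilon^2},\quad Y=\sqrt{1+\eta^2},\quad\zeta=\rho\eta/Y,\quad w=X+\tfrac34\zeta^2,$$
$$c=(c_0,\dots,c_{k-1})=\frac{X-\zeta^2/4}{X^2}(1,\epsilon,\dots,\epsilon),\qquad\alpha=Y-\rho\eta c_1=1-\tfrac12\eta^2+O(\epsilon^4).$$
Let $u_0\in\mathbb R^k$ be a positive unit vector, chosen below. Extend it to an orthonormal basis $u_0,\dots,u_{k-1}$ by applying Gram–Schmidt to the first $k-1$ coordinate vectors. Choose the signs so that $u_m\cdot\mathbf 1\le0$ for $m\ge1$. For $1\le m<k$ set
$$a_m=\alpha u_0+\tfrac12\eta u_m,\qquad\beta=w\mathbf 1-\rho\epsilon\sum_ma_m-\rho\zeta u_0/Y .$$
Define $(k+1)\times(k+1)$ matrices, with rows indexed by $0$, then $1\le m<k$, then $k$:
$$\mathsf A=\begin{pmatrix}\rho\beta&\rho c_0\\a_m&\rho c_m\\u_0/Y&\eta/Y\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}\beta&c_0\\\rho a_m&c_m\\\rho u_0/Y&\rho\eta/Y\end{pmatrix}.$$
Let $x^\circ=(1,\epsilon,\dots,\epsilon,\zeta)$ and $y^\circ=(u_0,\eta)/Y$. We claim that $u_0$ can be chosen so that
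$$\mathsf B^Tx^\circ=w\mathbf 1,\quad|x^\circ|<w,\qquad\mathsf Ay^\circ=\mathbf 1,\quad|y^\circ|=1.\tag{1}$$
All of these follow by substitution, except row $0$ of $\mathsf Ay^\circ=\mathbf 1$. Since $\beta\cdot u_0=w\,u_0\cdot\mathbf 1-\rho\epsilon(k-1)\alpha-\rho\zeta/Y$, that row prescribes a value $1/\rho+O(\epsilon)$ for $u_0\cdot\mathbf 1$. Because $1<1/\rho<\sqrt k$, such a $u_0$ exists and can be taken to converge to a positive vector as $\epsilon\to0$.

We have $|c|<1$, $|a_m|^2=1-\frac34\eta^2+O(\epsilon^4)$ and $\beta=\mathbf 1-\rho\epsilon(k-1)u_0+O(\epsilon^2)$. For small $\epsilon$, therefore,
$$|c|<1,\qquad|a_m|<1,\qquad0<\beta_j<1.\tag{2}$$

**Step 2: both matrices are invertible.** Subtract row $k$ from each row $1\le m<k$, divide the difference by $\epsilon$, and let $\epsilon\to0$ along a sequence on which the $u_m$ converge.

The rows of $\mathsf A$ tend to $(\rho\mathbf 1,\rho)$, $(\rho u_m/2,0)$ and $(u_0,0)$, which are independent. The rows of $\mathsf B$ tend to $(\mathbf 1,1)$, $(\rho^2u_m/2,1-\rho^2)$ and $(\rho u_0,0)$. A vector $(z,z')$ orthogonal to these has $z=-2(\rho^{-2}-1)z'\sum_{m\ge1}u_m$ and $z\cdot\mathbf 1+z'=0$. Our choice of signs forces it to be zero.

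Fix $\epsilon$ so that (2) holds and both matrices are invertible.

**Step 3: the rule.** Each selection below takes the first unused action whose observed payoffs are within distance one of the target.

- In round 1, play a row, called $0$. Select columns $1,\dots,k$ with $B_{0j}\approx t\beta_j$.
- In round 2, play the multiple of $u_0$ that is a mixed strategy on these columns.
- In round $m+2$, for $1\le m<k$, play column $m$. Now $Au_0,\dots,Au_m$ are known. Select a row $m$ whose coordinates along $u_0,\dots,u_m$ approximate those of $ta_m$. Play it in round $m+3$.
- In round $k+3$, play a column $k+1$ whose $B$-entries in rows $0,\dots,k-1$ approximate $tc$.

The entries on which each selection is based form an independent Gaussian sample with boundedly many points removed. By (2) and (F2), all selections succeed whp.

The coordinates of row $m$ along $u_{m+1},\dots,u_{k-1}$ played no part in its selection, so they are bounded in probability. The same holds for $A_{ij}-\rho B_{ij}$ when $j$ was selected after $i$, and for $B_{ij}-\rho A_{ij}$ when $i$ was selected after $j$. Hence the selected entries, divided by $t$, converge in probability to the first $k$ rows of $\mathsf A$ and $\mathsf B$.

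**Step 4: the last row.** Consider vectors $y$ on the selected columns that give payoff exactly $t$ to rows $0,\dots,k-1$. They form a line converging to $y^\circ+\mathbb Rz$, where $z$ spans the kernel of the first $k$ rows of $\mathsf A$. The last row of $\mathsf A$ is $y^\circ$, so invertibility gives $z\cdot y^\circ\ne0$.

By (F2), the best payoff among unselected rows is $(1+o(1))t|y|$, uniformly in $y$. Along the limiting line, $|y|$ crosses $1$ at $y^\circ$ with nonzero derivative. So our line contains a point $y=y^\circ+o(1)>0$ at which this best payoff is exactly $t$. A ratio test finds it.

Select a row that attains this payoff, and play it in round $k+4$. Its $A$-entries on the selected columns have norm at most $(1+o(1))t$, so they equal $ty^\circ+o(t)$. Its $B$-entries there are then $\rho ty^\circ+o(t)$.

Finally, solve for the weights $x$ on the selected rows that give every selected column payoff $tw$. By (1) and invertibility, $x=x^\circ+o(1)>0$. By (F2), every other column earns at most $(1+o(1))t|x^\circ|<tw$. After normalization, $(x,y)$ is a NE. ∎

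### B.2 Proof of Theorem 3.2

Let $k=\lceil t^3\rceil$ and $\ell=\log k$. For a standard Gaussian $N$, call $t(t-N)$ its *depth*. Let $m(\lambda)$ be the expected number of depths at most $\lambda$ among $n$ samples. Gaussian tail estimates give:

- $m(0)\to0$ and $m(\lambda)\le e^\lambda$;
- $m(4\ell)\ge k^4/O(t)$;
- $(\log m)'\le2$ on $[0,\infty)$, and $(\log m)'\ge1/2$ on $(-\infty,t^2/2]$.

**Step 1: the rule.** Read a row of $B$, called $0$, and let $J$ index its $k$ largest entries. Put $\beta_j=t(B_{0j}-\min_{l\in J}B_{0l})$. Let $W$ be the area of the parallelogram spanned by $\beta_J$ and $\mathbf 1$. The $k$-th smallest depth is $m^{-1}(k)+o(1)$ in probability. The bounds on $(\log m)'$ and Chebyshev's inequality then give, whp,
$$\sum_{j\in J}\beta_j^2\le Ck,\qquad\sum_{j\notin J}e^{-\beta_j^2/8}\le Ck,\qquad W\ge1.\tag{3}$$

Read the columns $J$ of $A$. Write $A_i\in\mathbb R^J$ for the restricted rows and $a=A_0$. Whp $|a|\sim\sqrt k$, $|a|_\infty\le2\sqrt\ell$ and $|a\cdot\mathbf 1|\le\sqrt{k\ell}$. Condition on a row $0$ with all these properties.

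For a unit vector $u\perp a$, define
$$y_u=\frac a{|a|^2}+s_0u,\qquad s_0=\sqrt{t^{-2}-|a|^{-2}}\sim\frac1t,\qquad d_i(u)=t^2(1-A_i\cdot y_u).$$
Then $a\cdot y_u=1$ and $|ty_u|=1$. For $i\ne0$, the $d_i(u)$ are therefore independent depths.

Let $u^*$ be the normalized projection of $\mathbf 1$ on $a^\perp$. Its entries are $(1+o(1))/\sqrt k$. The rule reads the rows of $B$ in
$$R=\{i\ne0:d_i(u^*)\le C_4\ell\},$$
with $C_4$ fixed in Step 5. Whp $|R|\le k^{C_4+1}=(\log n)^{O(1)}$. The rule can now recognize every NE supported in $(R\cup\{0\})\times J$. It remains to show that one exists.

**Step 2: making the columns indifferent.** Let $S$ be a set of $k-1$ rows other than $0$. Let $\mathcal E_S$ be the event that some $\xi\in k^{-1/2}[1,2]^S$ and $w\in[0,1]$ satisfy
$$\beta_j+\sum_{i\in S}\xi_iB_{ij}\le w\quad\text{for all }j,\text{ with equality on }J.$$
On this event, weights $t$ on row $0$ and $\xi$ on $S$ make every column of $J$ a best response.

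The equalities have a unique solution almost surely, and the entries outside $J$ are independent of them. Given the equalities, the Jacobian has columns $(w\mathbf 1-\beta_J)/|\xi|$ and $-\mathbf 1$, and $k-2$ standard Gaussian columns, in an orthonormal basis containing $\xi/|\xi|$. By (F6),
$$p:=P(\mathcal E_S)=\int\frac{W\Lambda}{|\xi|}\prod_{j\in J}\frac1{|\xi|}\varphi\Big(\frac{w-\beta_j}{|\xi|}\Big)\prod_{j\notin J}\Phi\Big(\frac{w-\beta_j}{|\xi|}\Big)\,d\xi\,dw.\tag{4}$$
Here $\varphi,\Phi$ are the normal density and distribution function, and $\Lambda=\prod_{l\le k-2}E\chi_l\ge\frac12\sqrt{(k-3)!}$. The domain has volume $k^{-(k-1)/2}$, and both products are at least $e^{-O(k)}$ by (3). Hence $p\ge e^{-O(k)}$.

**Step 3: pairs of sets.** Disjoint sets give independent events. We claim that, for an absolute constant $C_0$ and $q=|S\cap S'|\ge1$,
$$P(\mathcal E_S\cap\mathcal E_{S'})\le k\,C_0^{\,q}\,p^2.\tag{5}$$
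For $q>k/10$ this follows from $p\ge e^{-O(k)}$. Otherwise, apply (F6) to both systems together and compare the integrand with the product of two copies of (4). In each column, the two Gaussian sums have correlation $0\le r\le5q/k\le1/2$. There are three factors to compare.

*Densities on $J$.* At standardized values $\alpha,\alpha'$, the joint density is at most $e^{Cr(1+\alpha^2+\alpha'^2)}$ times the product of the densities. By (3), the total factor is $e^{O(q)}$.

*Columns outside $J$.* By (F7), column $j$ contributes a factor of at most $1+4re^{-\beta_j^2/8}$. The total is again $e^{O(q)}$.

*Determinants.* Condition on both systems of equalities. Of the $k-2$ Gaussian columns of the first Jacobian, $k-3$ can be taken in directions orthogonal to both $\xi$ and $\xi'|_S$. These remain standard Gaussian. The last has conditional mean square norm $O(k)$, by (3) and $r\le1/2$. The determinant thus has mean square at most $(W/|\xi|)^2\,O(k)\,(k-3)!$, and likewise for $S'$. By Cauchy–Schwarz, the determinants cost a factor $O(k)$.

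This proves (5).

**Step 4: making the rows indifferent.** For fixed $u$, let $y(u)$ maximize $u\cdot y$ subject to $a\cdot y=1$ and $A_i\cdot y\le1$ for all $i\ne0$. We show that whp it has exactly $k-1$ tight rows $S(u)$, all of depth at most $C_1\ell$, for an absolute constant $C_1$.

Write $y=y_u+su/t^3+z/t^2$ with $z\perp a,u$. Let $g_i$ be the projection of $A_i$ on $\{a,u\}^\perp$, which is independent of $d_i(u)$ and $A_i\cdot u$. The constraints become
$$s\,(A_i\cdot u)/t+g_i\cdot z\le d_i(u).$$
Whp all depths are positive, so $(s,z)=0$ is feasible. Whp every $A_i$ with $i\ne0$ has projection of norm at most $2t$ on $\mathrm{span}(a,u)$. Also, whp at least $k^3$ rows have depth at most $4\ell$. Fix $k^3$ of them. They satisfy $A_i\cdot u\ge t/2$, because $|ty_u-u|\to0$.

Among these rows, whp $\max_ig_i\cdot z\ge\frac12\sqrt\ell\,|z|$ for all $z$. This is Gluskin's inradius estimate. To check it, note that for a fixed unit $z$ the maximum is below $\sqrt\ell$ with probability at most $e^{-k^2}$. A $1/k$-net and the bound $|g_i|\le2\sqrt k$ make this uniform.

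First solve the problem using only rows of depth at most $C_1\ell$, where $C_1\ge32$. Every feasible point with $s\ge0$ has $s/2+\sqrt\ell\,|z|/2\le4\ell$. So the optimum exists and satisfies
$$0\le s\le8\ell,\qquad|z|\le8\sqrt\ell.\tag{6}$$
By general position it is unique, with $k-1$ tight rows.

An omitted row of depth $d$ is violated only if $g_i\cdot z>d/2$. Its $g_i$ is independent of $z$, so this has probability at most $e^{-d^2/(512\ell)}\le e^{-2d}$ for $C_1=1024$. Since $m(\lambda)\le e^\lambda$, whp no omitted row is violated, which proves the claim. By rotation invariance, the direction of $z$ is uniform, so whp $|z|_\infty=O(\ell/\sqrt k)$.

**Step 5: many nearly disjoint candidates.** Let $D=C_2\sqrt\ell$. Choose $u$ uniformly in the cap $|u-u^*|\le C_3D/t$ of the unit sphere of $a^\perp$. Call $u$ *good* if the claim of Step 4 holds, $y(u)>0$, and $S(u)\subseteq R$.

Whp the entries of $u$ are $(1+o(1))/\sqrt k$. By (6) and the bounds on $a$ and $|z|_\infty$, those of $y(u)$ are $(1+o(1))/(t\sqrt k)>0$.

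Whp at most $k^{C_1+1}$ rows have $d_i(u)\le C_1\ell$. The angle between $y_u$ and $y_{u^*}$ is $O(\sqrt\ell/t)$. In the plane of these two vectors, each such row has whp a component $O(\sqrt\ell)$ orthogonal to $y_u$. All of them therefore have $d_i(u^*)=O(\ell)$. With $C_4$ large in terms of $C_1,C_2,C_3$, it follows that $u$ is good whp.

Let $Q=E_u[\mathbf 1\{u\text{ good}\}\mathbf 1\{\mathcal E_{S(u)}\}]$. Since $A$ and $B$ are independent, $EQ=(1-o(1))p$. Let $u'$ be an independent copy of $u$, and put $q=|S(u)\cap S(u')|$. By (5),
$$EQ^2\le p^2\Big(1+k\,E\big[C_0^{\,q};\ q\ge1,\ u,u'\text{ good}\big]\Big).$$

Suppose $|u-u'|\ge D/t$. A row with both depths at most $C_1\ell$ has component at least $t+(D^2/64-C_1\ell)/t$ along the bisector of $y_u$ and $y_{u'}$. For $C_2$ large, the number of such rows is binomial with mean at most $k^{-3}$. These pairs contribute $O(k^{-3})$ to the expectation.

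The remaining pairs have probability at most $(2/C_3)^{k-2}$, which is at most $(2C_0)^{-k}$ for $C_3$ large. They contribute at most $2^{-k}$.

Thus $EQ^2=(1+o(1))(EQ)^2$, and whp $\mathcal E_{S(u)}$ holds for some good $u$. The weights of Step 2 and $y(u)$, normalized, form a NE with supports $S(u)\cup\{0\}$ and $J$. ∎

### B.3 What a learning rule observes

Add a last round in which the output is played, and let $T\le n$ count all rounds. Orthonormalize the column player's strategies into $e_1,\dots,e_T$ and the row player's into $f_1,\dots,f_T$. If a strategy adds no new direction, choose one arbitrarily and reveal its payoffs too. The next lemma is a form of the Gaussian conditioning technique of Bolthausen (2014).

**Lemma B.1 (Gaussian representation).** *There are independent standard Gaussian vectors $g_1,g_1',\dots,g_T,g_T'\in\mathbb R^n$ with the following properties.*

1. *The vectors $e_k,f_k$ are determined by the rule's random seed and by $g_l,g'_l$ for $l<k$.*
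2. *With probability at least $1-4e^{-u^2/2}$, every $y\in\mathrm{span}(e_k)$ satisfies*
$$Ay=\sum_k(y\cdot e_k)g_k+\rho\sum_l(g_l'\cdot y)f_l+r(y),\qquad|r(y)|\le(4\sqrt T+2u)|y|,\tag{7}$$
*and the symmetric formula holds for $B^Tx$.*
3. *Almost surely, every strategy in these spans has at most $T$ pure best responses.*

*Proof.* Let $\sigma=\sqrt{1-\rho^2}$. Then $A'=(A-\rho B)/\sigma$ is independent of $B$, and $B'=(B-\rho A)/\sigma$ is independent of $A$. Let $P_k$ and $P'_k$ project on the spans of the first $k$ vectors $f$ and $e$ respectively. Put
$$g_k=(I-P_{k-1})Ae_k+P_{k-1}A'e_k,\qquad g'_k=(I-P'_k)B^Tf_k+P'_kB'^Tf_k .$$
Substitution gives
$$Ae_k=g_k+\sum_{l<k}\big(\rho\,g'_l\cdot e_k+(\sigma-1)\,g_k\cdot f_l\big)f_l,$$
$$B^Tf_k=g'_k+\sum_{l\le k}\big(\rho\,g_l\cdot f_k+(\sigma-1)\,g'_k\cdot e_l\big)e_l,$$
which proves (1) of the lemma.

The only payoff pair involved in both $g_k$ and $g'_l$ is $(f_l^TAe_k,f_l^TBe_k)$. There the two vectors read $A'$ and $B$ if $l<k$, and $A$ and $B'$ otherwise. Each new vector therefore consists of $n$ orthonormal linear functionals of the game, chosen from the past and orthogonal to all earlier ones. So it is standard Gaussian given the past.

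The arrays $(g_k\cdot f_l)_{l\le k}$ and $(g'_k\cdot e_l)_{l\le k}$ have independent standard Gaussian entries. Each remainder is a sum of two triangular parts of these arrays, with coefficients of size at most one. Now (F1) gives (7).

Finally, $\sigma>0$, so the matrix $(Ae_1,\dots,Ae_T)$ has a density. Any $T+1$ of its rows, with a column of ones appended, are almost surely independent. This gives the last claim. ∎

### B.4 Proof of Proposition 3.3

Fix $\eta\in(0,1/8]$, and let $T\le c\log n$ with $c=c(\eta)$ small. Write $G_i=([g_k]_i)_{k\le T}$ and $G'_j=([g'_k]_j)_{k\le T}$. Whp the following statements and their analogues for the other player hold.

- (a) $|G_i|\le(1+\eta)t$ for all $i$, and $|r(y)|\le\eta t|y|$ in (7).
- (b) For every unit $z$, at least $n^\eta$ rows have $G_i\cdot z\ge(1-3\eta)t$.
- (c) Whenever $|[f_k]_i|\ge t^{-6}$, we have $\sum_{l\ge k}[g_l]_i^2\le\eta^2t^2$.

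For (b), apply a binomial tail bound at level $(1-\eta)t$ on an $\eta$-net, and use (a). For (c), there are at most $Tt^{12}$ such pairs $(k,i)$, and each is determined before $g_k$.

Suppose the output is a NE. By Lemma B.1 both supports have size at most $T$, so $|x|,|y|\ge T^{-1/2}$. The second sum in (7) has norm $|\sum_jy_jG'_j|\le(1+\eta)t$. The last two terms of (7) are therefore $o(|y|)$ on one of the rows given by (b). Hence
$$\max_i[Ay]_i\ge(1-4\eta)t|y|.$$

Let $k$ be the first round in which $|[f_k]_i|\ge t^{-6}$ for some $i\in\mathrm{supp}(x)$, or $|[e_k]_j|\ge t^{-6}$ for some $j\in\mathrm{supp}(y)$. It exists, since otherwise $|x|^2\le Tt^{-12}<1/T$. By symmetry, assume a row $i$ is responsible. Then $|y\cdot e_l|<t^{-6}$ for $l<k$. By (7), (a) and (c),
$$[Ay]_i\le o(|y|)+2\eta t|y|+\rho(1+\eta)t .$$
Row $i$ is a best response, so $(1-7\eta)T^{-1/2}\le\rho(1+\eta)$.

For $\rho=0$ this is impossible. For $\rho>0$ and fixed $T<\rho^{-2}$, it is impossible once $\eta$ is small. Removing the added round gives the result. ∎

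### B.5 Proof of Theorem 3.4

For $s\in(0,1]$ with $ns^2$ large, put $\tau=\sqrt{2\log(ns^2)}$.

**Step 1: best responses earn a lot.** For each $\epsilon>0$ there is $L_0$ such that whp
$$\max_i[Ay]_i\ge\tau|y|-\epsilon\tau s\qquad\text{for all }s\in[L_0/\sqrt n,1]\text{ and }y\in\Delta_n\text{ with }|y|\le s,\tag{8}$$
and likewise for $B^T$. It suffices to treat $s=2^{-l}$.

Apply (F3) with $\psi(y)=-\tau|y|$, where $u$ ranges over the uniform distributions on $m=\lceil\tau/s^2\rceil$ rows. Taking the maximum in each of $m$ disjoint blocks gives $E\max_ug\cdot u\ge(1-o(1))\tau$ as $ns^2\to\infty$. Also
$$E\max_y(-h\cdot y)\le\tau+s\,E|(-h-\tau\mathbf 1)_+|\le\tau+1 .$$
Both maxima are $s$-Lipschitz, so each deviates by more than $\sqrt\tau$ with probability at most $2e^{-\tau/(2s^2)}$. These probabilities sum to $o(1)$ over $l$. Since $|u|\le s/\sqrt\tau$, (8) follows.

**Step 2: an upper bound.** Let $Q=(Q^A,Q^B)$ be a pair of matrices of rank at most two. Set
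$$\langle Q\rangle=\sum_{ij}(Q^A_{ij}A_{ij}+Q^B_{ij}B_{ij}),\qquad V_{ij}=(Q^A_{ij})^2+(Q^B_{ij})^2+2\rho\,Q^A_{ij}Q^B_{ij},$$
so that $\langle Q\rangle$ has variance $\sum V_{ij}$. For each $\epsilon$ there is $C$ such that whp every such pair supported on a total of $N$ rows and columns satisfies
$$\langle Q\rangle\le(1+\epsilon)\Big(\sum V_{ij}\Big)^{1/2}\big(2N\log(Cn/N)\big)^{1/2}.\tag{9}$$
Indeed, there are at most $(2en/N)^N$ supports, each with a net of size $e^{O(N)}$ by (F4). A difference of two admissible pairs splits by singular value decomposition into two admissible pairs, so the net suffices. The failure probability is at most $\sum_N(N/Cn)^{\epsilon N/2}=o(1)$.

We extend (9) by sampling, in the spirit of Lipton, Markakis and Mehta (2003). Keep rows and columns independently with probabilities $\pi_i,\pi'_j$, and divide each retained entry by $\pi_i\pi'_j$. This does not increase ranks and preserves the mean of $\langle Q\rangle$. By Cauchy–Schwarz and concavity, (9) holds for any support, with $V_{ij}$ replaced by $V_{ij}/(\pi_i\pi'_j)$ and $N=\sum\pi_i+\sum\pi'_j$.

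Work on the event that (8) and (9) hold for $\epsilon=1,\frac12,\dots,\frac1{m_n}$, where $m_n\to\infty$ slowly enough that this holds whp. If no $L$ works on these events, there is a sequence of games and pairs with $\delta(x,y)\le n^{-1/2}$, $s=|x|\ge|y|$ (by symmetry), and $ns^2\to\infty$. Along it $\delta=o(s)$, and
$$\langle Q\rangle\le(1+o(1))\,\tau\Big(\sum\frac{V_{ij}}{\pi_i\pi'_j}\Big)^{1/2}\big(N+o(s^{-2})\big)^{1/2}.\tag{10}$$
Pass to a subsequence on which $|y|/s\to b$.

**Step 3: the case $b=0$.** Take $Q=(-\rho\,xy^T,\,xy^T)$. By (8) and $\delta=o(s)$, we have $\langle Q\rangle\ge(1-o(1))\tau s$.

Choose $|y|^2\ll c'\ll c\ll s^2$, and set $\pi=\min(1,x/c)$ and $\pi'=\min(1,y/c')$. Then $\sum x_i^2/\pi_i\le s^2+c$, $\sum y_j^2/\pi'_j\le|y|^2+c'$ and $N\le1/c+1/c'$. So (10) gives $\langle Q\rangle\le(\sqrt{1-\rho^2}+o(1))\tau s$, a contradiction.

**Step 4: a test pair for $b>0$.** Put mass $x_i$ at $x_i/s^2$ and mass $y_j$ at $y_j/s^2$. Along a subsequence these measures converge on $[0,\infty]$ to some $\mu$. Let $\theta\to0$ so slowly that the mass of $[0,\theta]$ tends to $\mu(\{0\})$. Call a coordinate *light* if it is at most $\theta s^2$.

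Fix $\gamma,\lambda\in(0,1)$. Set $c=\gamma s^2$, $\pi=\min(1,x/c)$ and $\pi'=\min(1,y/c)$. The sum of $\min(x_i,c)$ and $\min(y_j,c)$ over non-light coordinates tends to
$$\epsilon_\gamma=\int_{(0,\infty]}\min(1,\gamma/z)\,d\mu(z),$$
and $\epsilon_\gamma\to0$ as $\gamma\to0$.

Let $u=\pi+\lambda x/s^2$ and $v=\pi'+\lambda y/s^2$. Let $Q$ be the pair $(uy^T/|y|,\ xv^T/|x|)$ with its light-by-light block set to zero. Both ranks are at most two.

The removed blocks are $O(s^{-3})$ times the outer product of the light parts of $x$ and $y$. Applying (10) to them with probabilities $x_i/(\theta s^2)$ and $y_j/(\theta s^2)$ shows that they contribute $O(\sqrt\theta\,\tau s^{-2})$. Moreover $u$ and $v$ are at most $O(s^{-2})$ times $x$ and $y$. So (8) and $\delta=o(s)$ yield
$$\langle Q\rangle\ge\tau\big(N+(2\lambda-o(1))s^{-2}\big).\tag{11}$$

**Step 5: its variance.** We have
$$\frac{y_j^2}{\pi'_j}\le y_j^2+c\min(y_j,c),\qquad\frac{u_i^2}{\pi_i}\ge\pi_i,\qquad\sum_i\Big(\frac{u_i^2}{\pi_i}-\pi_i\Big)\le\frac{2\lambda+2\lambda^2}{s^2}.$$
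Summing outside the light block, and using $c\pi_i=\min(x_i,c)$, gives
$$\sum\frac{(Q^A_{ij})^2}{\pi_i\pi'_j}\le\sum\pi_i+\frac{2\lambda+2\lambda^2}{s^2}+\frac{\epsilon_\gamma+4\gamma+o(1)}{|y|^2}.$$
The same bound holds for $Q^B$ with $\sum\pi'_j$. The light coordinates carry at most $\theta s^2$ of $|x|^2$, so
$$\sum\frac{Q^A_{ij}Q^B_{ij}}{\pi_i\pi'_j}\ge\frac1{s^2}\sum_{i\text{ not light}}\frac{\lambda x_i^2}{s^2}\sum_jy_j=\frac{\lambda-o(1)}{s^2}.$$
Insert these bounds in (10), using $\rho<0$, $N=O(s^{-2})$ and the arithmetic–geometric mean inequality. Comparing with (11) gives
$$0\le2\lambda^2+\rho\lambda+(\epsilon_\gamma+4\gamma)/b^2 .$$
This is false for $\lambda=-\rho/4$ and small $\gamma$. ∎

### B.6 Proof of Theorem 3.6

Take $L$ from Theorem 3.4, and first consider a rule without advice. We find $c_0,\epsilon>0$ such that, for $T\le c_0n$ and with probability at least $1-e^{-c_0n}$, no pair in the spans of Lemma B.1 has $|x|,|y|\le L/\sqrt n$ and $\delta\le\epsilon/\sqrt n$. A union bound over advice strings then proves the theorem.

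In this proof $\langle u,v\rangle=u\cdot v/n$ and $\|u\|=|u|/\sqrt n$. We write $\mathbf 1_Su$ for the restriction of $u$ to $S$.

**Step 1: a good event.** For $0\le m<T$, let $H_m=\mathrm{span}(\mathbf 1,g_1,\dots,g_m,f_1,\dots,f_{m+1})$. An *$m$-set* is a set $\{i:w_i>0\}$ with $w\in H_m$, or its complement. Write $\Gamma=\sum_{k>m}z_kg_k$ for a unit vector $z$, and let $N$ be a standard Gaussian.

Fix $\beta>0$. If $c_0$ is small, then with probability at least $1-e^{-c_0n}$ we have $|r(y)|\le\beta\sqrt n|y|$ in (7) and, for all $m,z$, all $m$-sets $S$, all $w\in H_m$ and all $\theta>0$,
$$\|\Gamma\|\le1+\beta,\qquad|\langle\Gamma,\mathbf 1_Sw\rangle|\le\beta\|w\|,\tag{12}$$
$$\#\{i\in S:|w_i+\Gamma_i|\le\theta\}\le|S|\,P(|N|\le\theta)+\beta n.\tag{13}$$
The same holds for the other player, whose objects we mark with primes.

To see this, condition on the first $m$ rounds. By (F5) there are $e^{O(T\log(n/T))}$ $m$-sets, so (F1) gives (12). The sets counted in (13) are intersections of three half-spaces in dimension $O(T)$. Thus (F5) and $P(|a+N|\le\theta)\le P(|N|\le\theta)$ give (13).

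Integrating (13) in $\theta$ shows that if $S_0\subseteq S$ and $|S\setminus S_0|=O(\nu n)$, then
$$\|\mathbf 1_{S_0}(w+\Gamma)\|^2\ge|S|/n-o(1)\qquad\text{as }\nu,\beta\to0.\tag{14}$$
The rest of the proof is deterministic. Implied constants depend only on $L$, and $o(1)$ refers to $\nu\to0$.

**Step 2: a scale that few coordinates occupy.** Put $K=\nu^{-1/2}$, $M=\lceil4/\nu\rceil$, $\beta=K^{-3M-1}/L$ and $\epsilon=\nu K^{-6M}$. Suppose a pair as above exists. Set $X=nx$, $Y=ny$ and $s=\sqrt n(\max_i[Ay]_i\mathbf 1-Ay)$, and define $s'$ likewise. Then $\|X\|,\|Y\|\le L$ and $\langle X,s\rangle+\langle Y,s'\rangle\le\epsilon$.

For some $\eta\in\{K^{-3},K^{-6},\dots,K^{-3M}\}$, at most $\nu n$ entries of $X,Y,s,s'$ lie in $[\eta/K,K\eta]$. Let $p$ be the fraction of rows with $X_i>K\eta$, and $q$ the fraction with $s_i<\eta/K$. Define $p',q'$ for the columns. Since $1\le K\eta+L\sqrt p$ and $\langle X,s\rangle\le\nu\eta^2$,
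$$p,p'\ge1/(4L^2),\qquad q\ge p-\nu,\qquad q'\ge p'-\nu.\tag{15}$$
We will prove the following inequality, an analogue of the stability condition of de Almeida and Thouless (1978):
$$q\le\rho^2p'+o(1).\tag{16}$$
With its mirror image and (15), it gives $(1-\rho^2)(p+p')\le o(1)$. This is a contradiction for small $\nu$.

**Step 3: splitting the history.** Let $z_k=\sqrt n\,y\cdot e_k$ and $\tau_m^2=\sum_{k>m}z_k^2$. As $\tau_0\ge1$ and $\tau_T=0$, we can choose $m$ with $\tau_m\ge\eta>\tau_{m+1}$. The vector $Y^0=\sqrt n\sum_{k\le m+1}z_ke_k$ lies in $H'_m$, and $\|Y-Y^0\|<\eta$. By (7),
$$-s=w+\xi+\rho R+r,\qquad\xi=\sum_{k>m}z_kg_k,\qquad R=\sqrt n\sum_{l>m}\langle g'_l,Y\rangle f_l,$$
where $w\in H_m$ and $\|r\|\le\beta L\le\eta/K$. By (12), $\|R\|=\sup\langle\Gamma',Y\rangle\le2\eta$.

By (15) and Markov's inequality, $|w_i+\xi_i|\le13L\eta$ on a fraction at least $1/(16L^2)$ of the rows. Applying (13) to all rows gives $\tau_m=O(\eta)$. Hence $\|s+w\|=O(\eta)$.

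**Step 4: the noise that must be cancelled.** The set $S=\{i:w_i>-K\eta/2\}$ is an $m$-set. For all but $O(\nu n)$ rows, $|s_i+w_i|\le K\eta/4$ and $s_i\notin[\eta/K,K\eta]$. For these rows, $i\in S$ exactly when $s_i<\eta/K$. Apply (14) to $S_0=S\cap\{s_i<\eta/K\}$:
$$(\sqrt q-o(1))\,\eta\le\|\mathbf 1_{S_0}(w+\xi)\|\le|\rho|\,\|R\|+2\eta/K.\tag{17}$$

**Step 5: the correction that is available.** In the same way, the $m$-set $S'=\{j:Y^0_j>K\eta/2\}$ has size $(p'+O(\nu))n$. The set $E=\{j\notin S':Y_j\ge\eta/K\}$ has size $O(\nu n)$. Outside $S'$ we have $0\le Y_j\le K\eta/2+|Y_j-Y^0_j|$, so $\|\mathbf 1_EY\|=O(\eta)$.

Apply (14) to the complements of $S'$ and of $E$, and use $\|\Gamma'\|\le1+\beta$. This gives $\|\mathbf 1_{S'}\Gamma'\|^2\le p'+o(1)$ and $\|\mathbf 1_E\Gamma'\|=o(1)$. Therefore, by (12),
$$\langle\Gamma',Y\rangle\le\langle\Gamma',\mathbf 1_{S'}Y^0\rangle+\langle\Gamma',\mathbf 1_{S'}(Y-Y^0)\rangle+\langle\Gamma',\mathbf 1_EY\rangle+\frac{2\eta}K\le\big(\sqrt{p'}+o(1)\big)\eta .$$
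So $\|R\|\le(\sqrt{p'}+o(1))\eta$, and (17) yields (16). ∎
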